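# A deconvolution barrier to weight choice in robust model averaging

Claude

*Autonomous unpublished manuscript*

SUMMARY: For a fixed number of least squares fits and normal errors with known variance, Mallows weights come within $O_p(1)$ of the smallest final prediction error, whatever the model dimensions. We show that this guarantee has no counterpart under Huber's loss or the absolute loss. Our example averages the common-location and group-location models in a balanced one-way layout with $n$ observations and $k=n^{\gamma+o(1)}$ groups, $0<\gamma<1$. Prediction is at the observed design, and the means are arbitrary apart from a bound on their mean square in each group. The errors have a known symmetric stable law of index $\alpha\in[1,2]$. Put $\beta=2^{1-\alpha}$. If $\gamma>\beta$, every choice of weights has worst-case regret at least $kn^{-\beta-o(1)}$, which is essentially $k/\sqrt n$ for normal errors. We also construct a weight selection criterion by deconvolution. In the same layout its regret under Huber's loss is at most $n^{o(1)}(1+kn^{-\beta})$, so the exponent is exact. Under the absolute loss its regret is at most $k^{1-\beta+o(1)}$, leaving a gap in the exponents that closes as $\gamma\to1$. For Cauchy errors the regret is at most $n^{o(1)}$ under both losses.

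KEY WORDS: Deconvolution; Final prediction error; Mallows-type criterion; Minimax lower bound; Model averaging; Robust loss.

## 1 Introduction

A frequentist model averaging procedure usually estimates the prediction error of each weighted fit and then minimizes this estimate. For least squares, the Mallows criterion of Hansen (2007) does so very accurately. Bellec (2018) proved sharp oracle inequalities for affine candidates. Peng (2026, Theorem 2) showed that, for sub-Gaussian errors with known variance and $M$ affine candidates with bounded operator norms, the total squared error of the Mallows average exceeds that of the best convex combination by $O_p(M)$. This bound is uniform in the mean vector and free of the model dimensions.

Since least squares is sensitive to outliers, robust versions of such criteria have been sought for a long time. Ronchetti and Staudte (1994) and Burman and Nolan (1995) treated model selection. Wang, You, Zhu and Zou (2024) treated model averaging. They expanded the final prediction error of averaged generalized M-estimators, allowing all candidates to be misspecified, and proved that the resulting Mallows-type weights are asymptotically optimal. Their dimensions are fixed, and they left the diverging case open. Upper bounds for general losses in high dimensions have since been given by Wan et al. (2025) and Yu et al. (2026). Earlier, Mukherjee et al. (2015) constructed consistent risk estimates for linear shrinkage under the check loss. These results do not determine whether a robust criterion can be as accurate as the least squares one.

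We show that it cannot, even with two nested candidates, equal leverages and a known normal error law. The reason can be seen in the penalty derived by Wang et al. (2024). It involves the covariance of two scores at each design point. For a bounded score, this covariance depends on the unknown model bias at that point, where only one response is available. Estimating the penalty is therefore a deconvolution problem. We prove that no weighting scheme avoids this problem, and we construct one that attains the resulting bound for Huber's loss in our example.

Several tools are borrowed. The lower bound compares two product priors, as in Lepski et al. (1999) and Cai and Low (2011), and uses an oscillating perturbation of the kind familiar from deconvolution (Fan, 1991). Slow polynomial rates for very smooth functionals of a mixing distribution are known; see Matias and Taupin (2004), Butucea and Comte (2009) and Polyanskiy and Wu (2019). Our contribution is to show that such a functional governs the choice of robust averaging weights, to find its exponent, and to handle candidates fitted on the same data as the weights.

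Section 2 gives the framework, Section 3 the lower bound, and Section 4 the new criterion and its properties. Section 5 lists what remains open. The technical assumptions and all proofs are in the Supplementary Materials below.

## 2 Model framework and model averaging estimator

The design is fixed, and
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n .$$
The errors are independent, with known density $f$ and characteristic function
$$\varphi(s)=\exp(-|s|^\alpha),\qquad 1\le\alpha\le2 .$$
Thus $\alpha=2$ gives normal errors and $\alpha=1$ gives Cauchy errors. Other scales reduce to this one by rescaling. Throughout, $\beta=2^{1-\alpha}\in[1/2,1]$.

The loss is $\rho(t)=\int_0^t\psi$. For Huber's loss, $\psi(t)=\max\{-1,\min(1,t/c)\}$ with a fixed $c>0$. For the absolute loss, $\psi(t)=\operatorname{sign}(t)$ and we set $c=0$. Let
$$\Psi(x)=\mathrm E\,\psi(x+\varepsilon_1).$$

Given a fixed number $M$ of candidate fits $\widehat\mu_{i(m)}$ and a vector $\boldsymbol w$ in the unit simplex $\mathcal W$, put $\widehat\mu_i(\boldsymbol w)=\sum_m w_m\widehat\mu_{i(m)}$. Let $\tilde y_i=\mu_i+\tilde\varepsilon_i$ be independent new responses, with expectation $\widetilde{\mathrm E}$. Define
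$$L(\boldsymbol w)=\sum_{i=1}^n h_i\,\widetilde{\mathrm E}\big[\rho\{\tilde y_i-\widehat\mu_i(\boldsymbol w)\}-\rho(\tilde\varepsilon_i)\big],\qquad \operatorname{Reg}(\boldsymbol w)=L(\boldsymbol w)-L(\boldsymbol w^*),$$
where $h_i\in[0,1]$ are nonrandom leverage weights and $\boldsymbol w^*$ minimizes $L$ over $\mathcal W$. This is the conditional final prediction error of Wang et al. (2024), centred so that it is finite for Cauchy errors. The centring does not affect the regret.

Our example, called *the one-way layout* below, has $k$ groups $I_1,\dots,I_k$ of size $r=n/k$, where
$$k=n^{\gamma+o(1)},\qquad 0<\gamma<1 .$$
There are two candidates. The first fits a common location $\widehat\theta_0$, and the second fits a location $\widehat\theta_j$ in each group. Each estimate is the smallest minimizer of $\sum_i\rho(y_i-\theta)$ over the relevant observations. Both hat matrices have constant diagonals, so the leverage weights used by Wang et al. (2024) equal one, and we take $h_i=1$. The mean vector ranges over
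$$\mathcal U(B)=\Big\{\boldsymbol\mu:\ r^{-1}\sum_{i\in I_j}\mu_i^2\le B^2\ \text{ for }j=1,\dots,k\Big\},$$
where $B>0$ is any fixed number. The means may vary within groups, so both candidates may be misspecified.

## 3 A lower bound for all weight selection criteria

### 3.1 The penalty term of the final prediction error

When the pseudo-true fits vanish and $h_i=1$, the numerator of the penalty in equation (12) of Wang et al. (2024) is
$$\sum_i\operatorname{Var}\psi(y_i)=\sum_i\mathrm E\,\psi(y_i)^2-\sum_i\Psi(\mu_i)^2 .$$
The first sum on the right has an obvious unbiased estimator. The second involves two responses at each point, since $\Psi(\mu_i)^2=\mathrm E\{\psi(y_i)\psi(\tilde y_i)\}$.

The following heuristic explains the exponent. Perturb the distribution of the $\mu_i$ at frequency $T$. In the law of one response, the perturbation is damped by $\varphi(T)$, so it is undetectable when $\varphi(T)\approx n^{-1/2}$. In the law of two responses the frequency can be split equally, and the damping is only
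$$\varphi(T/2)^2=\varphi(T)^\beta\approx n^{-\beta/2}.$$
The slope of $L$ is then uncertain by $kn^{-\beta/2}$. Its curvature is of order $k$, which suggests a regret of $kn^{-\beta}$.

### 3.2 The lower bound

THEOREM 1: *Consider the one-way layout with Huber's loss or the absolute loss. Suppose that $1<\alpha\le2$ and $\beta<\gamma<1$. Then, for all $B,\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\overline{\boldsymbol w}}\ \sup_{\boldsymbol\mu\in\mathcal U(B)}\mathrm P_{\boldsymbol\mu}\Big\{\operatorname{Reg}(\overline{\boldsymbol w})\ge kn^{-\beta-\eta},\ \ \|\overline{\boldsymbol w}-\boldsymbol w^*\|\ge n^{-\beta/2-\eta}\Big\}\ge\frac12 ,$$
*where the infimum is over all data-dependent, possibly randomized, weights in $\mathcal W$.*

Proof. This is given in Section S3.

For normal errors, the worst-case regret of every weighting scheme thus grows polynomially once $\gamma>1/2$. This includes cross-validation and every modification of the Mallows-type penalty. With least squares fits and squared loss, the regret in the same layout is $O_p(1)$.

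REMARK 1: Theorem 1 is compatible with asymptotic optimality in the ratio sense, but limits its speed. The uncentred prediction error is of order $n$ here. Hence the $o_p(1)$ term in an extension of Theorem 3 of Wang et al. (2024) to this layout cannot be uniformly smaller than $kn^{-1-\beta-o(1)}$.

REMARK 2: The construction uses both the robust loss and the nonlinearity of the fits. For normal errors and squared loss, Stein (1981) gives an unbiased criterion for sufficiently regular nonlinear fits. For $\alpha=2$ and a linear fit $H\boldsymbol y$ with $H_{ii}\ge0$, the variable $y_i-(H\boldsymbol y)_i+2H_{ii}^{1/2}Z$, with $Z$ independent standard normal, has the law of $\tilde y_i-(H\boldsymbol y)_i$. This gives an unbiased criterion for either robust loss.

## 4 Weight selection criterion by deconvolution

### 4.1 The criterion

We now allow general candidates. Let $\boldsymbol g_i(t)\in\mathbb R^M$ contain their fitted values at the $i$th point when $y_i$ is replaced by $t$, each clipped to $[-\log n,\log n]$. The function $\boldsymbol g_i(\cdot)$ does not depend on $y_i$.

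Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $\chi_T(s)=\chi(|s|-T)$ and $\ell=(\log n)^2$. Let $b$ have Fourier transform $\chi_1(s/\ell)$, and let $\bar\rho=\rho*b$ be the smoothed loss.

For a tuning number $N\le n$, set $T=(\tfrac12\log N)^{1/\alpha}$. Let $K$ be the function on $\mathbb R^2$ with Fourier transform
$$\chi_T(s_1+s_2)\,\frac{\varphi(s_1)\varphi(s_2)}{\varphi(s_1+s_2)} .$$
Then $K(u-y_i,t-y_i)$ estimates the joint density $f(u-\mu_i)f(t-\mu_i)$ of two responses from one response. Our criterion is
$$\widehat C(\boldsymbol w)=\sum_{i=1}^nh_i\bar\rho\{y_i-\boldsymbol w^\top\boldsymbol g_i(0)\}+\sum_{i=1}^nh_i\iint K(u-y_i,t-y_i)\big[\bar\rho\{u-\boldsymbol w^\top\boldsymbol g_i(t)\}-\bar\rho\{u-\boldsymbol w^\top\boldsymbol g_i(0)\}\big]\,du\,dt. \tag{1}$$
The first sum evaluates a fit that has not seen $y_i$. The second estimates the change in prediction error caused by using $y_i$. Let $\widehat{\boldsymbol w}$ minimize (1) over $\mathcal W$.

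### 4.2 Asymptotic properties

The next theorem needs two conditions, stated in Section S1. Assumption S1 is a stability condition: one response moves its own fitted value by at most about $k/n$, and its interaction with other responses is controlled through $N$. Assumption S2 requires the curvature of $L$ to dominate both $k$ and the expected squared distance between the fits.

THEOREM 2: *Let $1\le\alpha\le2$, let $M$ be fixed, and let $k\to\infty$ with $k\le N\le n$. Suppose that Assumptions S1 and S2 hold uniformly over a set of mean vectors. Then, for either loss and every $\eta>0$, with probability tending to one uniformly over that set,*
$$\operatorname{Reg}(\widehat{\boldsymbol w})\le n^\eta(1+kN^{-\beta}),\qquad \|\widehat{\boldsymbol w}-\boldsymbol w^*\|\le n^\eta(k^{-1/2}+N^{-\beta/2}).$$

Proof. This is given in Section S4.

### 4.3 Examples

For the one-way layout, define the minimax exponent $e(\alpha,\gamma)$ as the infimum of the numbers $x\ge0$ for which some weighting scheme satisfies
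$$\sup_{\boldsymbol\mu\in\mathcal U(B)}\mathrm P_{\boldsymbol\mu}\{\operatorname{Reg}(\overline{\boldsymbol w})>n^x\}\to0 .$$

THEOREM 3: *Consider the one-way layout with $1\le\alpha\le2$ and $0<\gamma<1$. Assumptions S1 and S2 hold uniformly over $\mathcal U(B)$, with $N=n$ for Huber's loss and $N=k$ for the absolute loss. Consequently,*
$$e(\alpha,\gamma)=(\gamma-2^{1-\alpha})_+\qquad\text{for Huber's loss},$$
$$(\gamma-2^{1-\alpha})_+\le e(\alpha,\gamma)\le\gamma(1-2^{1-\alpha})\qquad\text{for the absolute loss}.$$

Proof. This is given in Section S5.

For Huber's loss and normal errors, the transition therefore occurs at $\gamma=1/2$. For both losses, $\sup_{\gamma<1}e(\alpha,\gamma)=1-2^{1-\alpha}$. This equals $1/2$ for normal errors and zero for Cauchy errors, so within this family the lightest tails make the weights hardest to choose.

## 5 Concluding remarks

The dimension-free accuracy of Mallows model averaging does not extend to the two standard robust losses. For Huber's loss in the one-way layout, we have determined the cost up to a factor $n^{o(1)}$.

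For the absolute loss with $\alpha>1$, our exponents do not match at any fixed $\gamma<1$. Criterion (1) requires the error law, and we have verified its assumptions only for the one-way layout. We have not studied its numerical performance. Finally, the least favourable means are mostly zero, but their nonzero entries are of polylogarithmic size. Theorem 1 makes no claim for uniformly bounded means, or for prediction at newly drawn covariates.

## Supplementary Materials

### S1 Conventions and assumptions

Positive constants $C$ and $c_0$ may change from line to line. They depend only on fixed quantities such as $\alpha,c,B,M,\gamma$ and $\chi$. We write $O(n^{-\infty})$ for a term smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$.

The notation $X\preceq Y$ means that, for every $\eta>0$, $X\le n^\eta Y$ for large $n$. For random quantities, the qualifier w.o.p. applies to each $\eta$. All bounds are uniform in the indices and mean vectors concerned.

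The density $f$ is even, positive, bounded and smooth, with $f'\in L^1$. Hence $\Psi$ is odd, $|\Psi|\le1$, and $\Psi'$ is continuous with $0<\Psi'\le C$.

Let $\boldsymbol\delta_i(t)=\boldsymbol g_i(t)-\boldsymbol g_i(0)$. A superscript $j$ indicates that $y_j$ has been replaced by an independent copy.

ASSUMPTION S1: W.o.p., $\max_{i,m}|\widehat\mu_{i(m)}|\le\log n$ and, for every $i$,
$$\sup_t\|\boldsymbol\delta_i(t)\|\preceq\frac kn,\qquad \sum_{j\ne i}\|\boldsymbol g_i(0)-\boldsymbol g_i^j(0)\|^2\preceq\frac kn,\qquad \sum_{j\ne i}\sup_t\|\boldsymbol\delta_i(t)-\boldsymbol\delta_i^j(t)\|^2\preceq\frac{k^2}{nN}.$$

ASSUMPTION S2: Let $\Sigma=k\mathbf I_M+\sum_i\mathrm E\{\boldsymbol g_i(y_i)\boldsymbol g_i(y_i)^\top\}$. W.o.p., $\boldsymbol a^\top\Sigma\boldsymbol a\preceq\boldsymbol a^\top\nabla^2L(\boldsymbol w)\boldsymbol a$ for all $\boldsymbol w\in\mathcal W$ and all $\boldsymbol a$ with $\sum_ma_m=0$.

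### S2 Four lemmas

In the first lemma the means may be random, so that it also applies under product priors.

LEMMA S1: *Let $y_i=\mu_i+\varepsilon_i$ for $i\le r$, where $n^{c_0}\le r\le n$, all $\mu_i$ and $\varepsilon_i$ are independent, and $r^{-1}\sum_i\mathrm E\mu_i^2\le B^2$. Let $\widehat\theta$ be the smallest minimizer of $\sum_i\rho(y_i-\theta)$. Let $\theta^*$ solve $\sum_i\mathrm E\psi(y_i-\theta)=0$, and put $\zeta=\ell r^{-1/2}$.*

*(a) We have $|\theta^*|\le C$. Each of the events $\{\widehat\theta\ge\theta^*+r^{-1/2}\}$ and $\{\widehat\theta\le\theta^*-r^{-1/2}\}$ has probability at least $c_0$.*

*(b) Let $J$ contain one or two indices. There are an event $\mathcal E_J$ of overwhelming probability and variables $\theta_J,\lambda_J$, all determined by $(y_i)_{i\notin J}$, with the following property. On $\mathcal E_J$, whatever values $t_i$ are substituted for $y_i$, $i\in J$,*
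$$|\widehat\theta-\theta^*|\le\zeta,\quad|\theta_J-\theta^*|\le\zeta,\quad|\widehat\theta-\theta_J|\le C\ell/r,\quad0\le\lambda_J\le C\ell/r .$$
*For Huber's loss, moreover, $\lambda_J\ge c_0/r$ and*
$$\widehat\theta=\theta_J+\lambda_J\sum_{i\in J}\psi(t_i-\theta_J)+O(\ell/r^2). \tag{S1}$$
*For the absolute loss and $J=\{i\}$, $\widehat\theta$ is the point of $[\theta_J-\lambda_J,\theta_J+\lambda_J]$ nearest to $t_i$.*

Proof. The average of $\mathrm P(|\mu_i|\le2B)$ is at least $3/4$. So the average density of the $y_i$ is bounded below on compact sets, while each density is at most $\|f\|_\infty$.

Put $S(\theta)=\sum_i\psi(y_i-\theta)$. For $\theta$ larger than a constant, $r^{-1}\mathrm ES(\theta)\le\frac34\Psi(2B-\theta)+\frac14<0$, and symmetrically for negative $\theta$. Thus $|\theta^*|\le C$. On compact sets, the slope of $\mathrm ES$ lies in $[-Cr,-c_0r]$, and conditioning on the means gives $\operatorname{Var}S\ge c_0r$. By convexity, $S(\theta)>0$ implies $\widehat\theta\ge\theta$, and $S(\theta)<0$ implies $\widehat\theta\le\theta$. The Berry–Esseen theorem at $\theta^*\pm r^{-1/2}$ proves (a).

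Let $S_J$ be the sum with the indices in $J$ omitted. By Hoeffding's inequality, w.o.p. $S_J(\theta^*-\zeta)>2$ and $S_J(\theta^*+\zeta)<-2$. This gives $|\widehat\theta-\theta^*|\le\zeta$ for all substituted values.

For the absolute loss, $\widehat\theta$ ranges between two order statistics of the remaining sample whose ranks differ by $|J|$. Call them $\theta_J\pm\lambda_J$. A given interval of length $\ell/(2r)$ in $[\theta^*-1,\theta^*+1]$ contains no remaining observation with probability at most $e^{-c_0\ell}$. A union bound gives $\lambda_J\le C\ell/r$ w.o.p., and the claims follow.

For Huber's loss, $S_J$ is piecewise linear with slope $-c^{-1}\#\{i\notin J:|y_i-\theta|<c\}$. By Bernstein's inequality and a union bound, the following hold w.o.p.:

- at least $c_0r$ remaining observations lie within $c/2$ of $\theta^*$;
- every interval of length $\ell/r$ in $[\theta^*-1,\theta^*+1]$ contains at most $C\ell$ of the breakpoints $y_i\pm c$, $i\notin J$.

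Let $\theta_J$ be the root of $S_J$, and let $-1/\lambda_J$ be its right derivative there. Then $c_0/r\le\lambda_J\le C/r$. The equation $S_J(\widehat\theta)=-\sum_{i\in J}\psi(t_i-\widehat\theta)$ gives $|\widehat\theta-\theta_J|\le C/r$. Its left side is therefore $-(\widehat\theta-\theta_J)/\lambda_J+O(\ell/r)$, and its right side is $-\sum_{i\in J}\psi(t_i-\theta_J)+O(1/r)$. This proves (S1). ∎

For a function $W(u,t)$, put $\|W\|_*=\|W\|_1+\|\partial_uW\|_1+\|\partial_tW\|_1$. For a finite signed measure or integrable function $\nu$, put
$$W[\nu](u,t)=\int f(u-x)f(t-x)\,\nu(dx).$$
Its Fourier transform is $\widehat\nu(s_1+s_2)\varphi(s_1)\varphi(s_2)$, and $\|W[\nu]\|_*$ is at most $C$ times the total variation of $\nu$.

LEMMA S2: *Let $F$ be twice continuously differentiable, and let $W$ have Fourier transform $F(s_1+s_2)\varphi(s_1)\varphi(s_2)$. Then, whenever the integral is finite,*
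$$\|W\|_*^2\le C\int(|F|+|F'|+|F''|)^2(s)\,(1+|s|)^7e^{-2\beta|s|^\alpha}ds .$$

Proof. Apply the Cauchy–Schwarz inequality with weight $(1+u^2)(1+t^2)$, and then Plancherel's identity. For any $G$, this gives
$$\|G\|_1^2\le C\sum_{j,l\in\{0,1\}}\|\partial_{s_1}^j\partial_{s_2}^l\widehat G\|_2^2 .$$
Take $G=W,\partial_uW,\partial_tW$. Since $\varphi$ is Lipschitz and $|\varphi'(s)|\le2(1+|s|)\varphi(s)$ almost everywhere, each weak derivative on the right is bounded by
$$C(|F|+|F'|+|F''|)(s_1+s_2)\,(1+|s_1|+|s_2|)^3\varphi(s_1)\varphi(s_2).$$
Square this and integrate over $s_1$ with $s_1+s_2=s$ fixed. For $|s_1|\le2|s|$, use the convexity bound $|s_1|^\alpha+|s_2|^\alpha\ge\beta|s|^\alpha$. For $|s_1|>2|s|$, use $\varphi(s_2)\le e^{-\beta|s|^\alpha}$ and the integrability of $(1+|s_1|)^6\varphi(s_1)^2$. ∎

We also use the one-dimensional form of the first step,
$$\|G\|_1\le C(\|\widehat G\|_2+\|\widehat G'\|_2). \tag{S2}$$

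LEMMA S3: *Let $\alpha>1$, and let $T$ be sufficiently large with $cT\in2\pi\mathbb Z$. Put $\sigma=T^4$, let $p$ be the $\mathcal N(0,\sigma^2)$ density, and let $q(x)=p(x)\cos(Tx)$. Then:*

*(a) $\int(q*f)^2/(p*f)\le Ce^{-2T^\alpha}$, and hence $\|q*f\|_1\le Ce^{-T^\alpha}$;*

*(b) $\|W[q]\|_*\le CT^Ce^{-\beta(T-1)^\alpha}$;*

*(c) $|\int q\Psi^2|\ge c_0T^{-8}e^{-\beta T^\alpha}$.*

Proof. (a) A symmetric stable variable has the form $V^{1/2}Z$, where $Z$ is standard normal, $V>0$ is independent of $Z$, and $\mathrm Ee^{-s^2V/2}=\varphi(s)$ (Samorodnitsky and Taqqu, 1994, Section 1.3). For $\alpha=2$, $V=2$.

Let $p_V$ be the $\mathcal N(0,\sigma^2+V)$ density. If $\mu$ has density $p$, then given $V$ and $\mu+\varepsilon$ it is normal with variance $v=V\sigma^2/(V+\sigma^2)$. Thus
$$|q*f|\le\mathrm E(p_Ve^{-T^2v/2}),\qquad p*f=\mathrm Ep_V .$$
Fix $V_0\ge4$ with $\mathrm P(V\le V_0)\ge1/2$. If $V>V_0$, then $v\ge2$, so $e^{-T^2v/2}\le e^{-T^\alpha}$. If $V\le V_0$, then $v\ge V-V_0^2/\sigma^2$ and $p/C\le p_V\le Cp_{V_0}$. Therefore
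$$|q*f|\le e^{-T^\alpha}(p*f+Cp_{V_0}),\qquad p*f\ge p/C .$$
Since $\int p_{V_0}^2/p\le C$, the first claim follows. The second follows by the Cauchy–Schwarz inequality.

(b) We have $\widehat q(s)=\frac12\{e^{-\sigma^2(s-T)^2/2}+e^{-\sigma^2(s+T)^2/2}\}$. This function and its first two derivatives are $O(\sigma^2)$ everywhere, and $O(\sigma^2e^{-\sigma^2/4})$ for $|s|\le T-1$. Apply Lemma S2.

(c) Let $X=\varepsilon_1+cU$, with $U$ independent and uniform on $[-1,1]$, and let $X'$ be an independent copy. The characteristic function of $X$ is $\phi(a)=\varphi(a)\sin(ca)/(ca)$, read as $\varphi(a)$ if $c=0$. We have
$$\Psi(x)=2\mathrm P(X\le x)-1=\frac2\pi\int_0^\infty\phi(a)\frac{\sin ax}a\,da,\qquad 1-\Psi(x)^2=4\mathrm P(X\le x<X').$$
Since $\mathrm E|X|<\infty$, the function $\Gamma(s)=\int\cos(sx)\{1-\Psi(x)^2\}dx$ is bounded. Fubini's theorem gives
$$\Gamma(s)=\frac4s\mathrm E\{\sin(sX)\Psi(X)\}=\frac4{\pi s}\int_0^\infty\frac{\phi(a)}a\{\phi(s-a)-\phi(s+a)\}\,da .$$

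Put $\beta_1=(1+3^\alpha)/4^\alpha\in(\beta,1)$. By the mean value theorem, the range $a\le1$ contributes $O(se^{-(s-1)^\alpha})$ to the integral. For $a\ge1$, the term with $\phi(s+a)$ contributes $O(e^{-s^\alpha})$. For $a\notin[s/4,3s/4]$, we have $a^\alpha+|s-a|^\alpha\ge\beta_1s^\alpha$. Hence
$$\frac{\pi s}4\Gamma(s)=\int_{s/4}^{3s/4}\frac{\phi(a)\phi(s-a)}a\,da+O(se^{-\beta_1s^\alpha}). \tag{S3}$$

Let $|s-T|\le T^{-2}$ and $\tau=e^{-\beta T^\alpha}$. The product $\varphi(a)\varphi(s-a)$ is at most $C\tau$. It is at least $c_0\tau$ for $|a-s/2|\le1$, because the second derivative of $x^\alpha$ is bounded on $[1,\infty)$.

If $c=0$, the integral in (S3) is thus at least $c_0\tau/T$. If $c>0$, the condition $cT\in2\pi\mathbb Z$ gives
$$\sin(ca)\sin\{c(s-a)\}=-\sin^2(ca)+O(T^{-2}).$$
The integral of $\sin^2(ca)$ over any interval of length two is bounded below. So the integral in (S3) is at most $-c_0T^{-3}\tau+CT^{-4}\tau$. In both cases, $\Gamma$ has constant sign and $|\Gamma(s)|\ge c_0T^{-4}\tau$ for $|s-T|\le T^{-2}$.

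Finally, $q(x)=(2\pi\sigma^2)^{-1/2}\mathrm E\cos\{(T+Z/\sigma)x\}$, so
$$\int q\Psi^2=e^{-\sigma^2T^2/2}-(2\pi\sigma^2)^{-1/2}\,\mathrm E\,\Gamma(T+Z/\sigma).$$
Since $\mathrm P(|Z|/\sigma>T^{-2})\le2e^{-T^4/2}$, (c) follows. ∎

Let $\mathrm E_i$ denote integration over $y_i$ alone. The last lemma is of a known type; compare Bousquet et al. (2020) and the Gaussian identity in Bellec and Zhang (2021).

LEMMA S4: *If $D_1,\dots,D_n$ are square-integrable functions of independent $y_1,\dots,y_n$ and $\mathrm E_iD_i=0$, then*
$$\mathrm E\Big(\sum_iD_i\Big)^2\le\sum_i\mathrm ED_i^2+\sum_{i\ne j}\mathrm E(D_i-D_i^j)^2 .$$

Proof. The operators $1-\mathrm E_i$ are commuting orthogonal projections. Hence, for $i\ne j$,
$$\mathrm E(D_iD_j)=\mathrm E\{(D_i-\mathrm E_jD_i)(D_j-\mathrm E_iD_j)\}.$$
Now use $2xy\le x^2+y^2$ and $\mathrm E(D_i-\mathrm E_jD_i)^2=\frac12\mathrm E(D_i-D_i^j)^2$. ∎

### S3 Proof of Theorem 1

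Identify a weight vector with the weight $w\in[0,1]$ of the larger model.

*Step 1: two indistinguishable priors.* Let $T$ be the smallest number at least $(\frac12\log n)^{1/\alpha}$ with $cT\in2\pi\mathbb Z$. Then
$$e^{-T^\alpha}\le n^{-1/2},\qquad \tau=e^{-\beta T^\alpha}=n^{-\beta/2+o(1)}.$$
Take $\sigma,p,q$ from Lemma S3. Put $\omega=(\sigma\ell)^{-2}$ and $e_0=\int q=O(n^{-\infty})$, and let $\iota$ be the unit mass at zero. Define
$$\Pi=(1-\omega)\iota+\omega p,\qquad \Pi_\pm=\Pi\pm\omega(q-e_0\iota).$$
These are symmetric probability measures. Under $\mathrm P_\pm$, let the $\mu_i$ be independent with law $\Pi_\pm$.

We have $\mathrm E_\pm\mu_i^2\le2\omega\sigma^2\to0$, and $\max_i|\mu_i|\le\sigma\ell$ w.o.p. Hoeffding's inequality for the truncated squares shows that $\boldsymbol\mu\in\mathcal U(B)$ w.o.p.

Since $\Pi*f\ge\max(\omega\,p*f,\,f/2)$, Lemma S3(a) bounds the $\chi^2$-divergence of $\Pi_\pm*f$ from $\Pi*f$ by $C\omega/n$. So, for $n'\le n$, the laws of any $n'$ responses under $\mathrm P_+$ and $\mathrm P_-$ have total variation distance at most
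$$C(\omega n'/n)^{1/2}. \tag{S4}$$

*Step 2: the slope of $L$ concentrates.* Direct differentiation gives
$$L'(w)=-\sum_{j=1}^k(\widehat\theta_j-\widehat\theta_0)\sum_{i\in I_j}\Psi\{\mu_i-\widehat\mu_i(w)\},\qquad 0\le L''(w)\le Cr\sum_{j=1}^k(\widehat\theta_j-\widehat\theta_0)^2 .$$
Lemma S1 applies with $\theta^*=0$. Thus, w.o.p., $\max_{j\ge1}|\widehat\theta_j|\le\zeta$, $|\widehat\theta_0|\le\ell n^{-1/2}$, and $L''\le\Lambda:=C\ell^2k$.

Let $\check\theta_j$ be $\widehat\theta_j$ clipped to $[-\zeta,\zeta]$, and put
$$Z_j(w)=-\check\theta_j\sum_{i\in I_j}\Psi(\mu_i-w\check\theta_j),\qquad m_\pm(w)=k\,\mathrm E_\pm Z_1(w).$$
The $Z_j$ are independent and identically distributed, and $|Z_j|\le\zeta\{|\sum_{i\in I_j}\Psi(\mu_i)|+Cr\zeta\}$. Since $\mathrm E_\pm\Psi(\mu_i)=0$, it follows that $\mathrm E_\pm Z_j^2\le C\ell^4$. Also, w.o.p.,
$$\Big|L'(w)-\sum_jZ_j(w)\Big|\le|\widehat\theta_0|\Big\{\Big|\sum_{i=1}^n\Psi(\mu_i)\Big|+Cn\zeta\Big\}.$$
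Consequently, for any nonrandom sequence of weights $w$,
$$L'(w)=m_\pm(w)+O_p(\ell^2k^{1/2})\quad\text{under }\mathrm P_\pm . \tag{S5}$$
The functions $m_\pm$ are $C\ell^2k$-Lipschitz.

*Step 3: expansion of the mean slope.* Suppose that $I_1=\{1,\dots,r\}$. Apply Lemma S1(b) to this group with $J=\{1\}$, and drop the subscript $J$. Let $G(t)$ be the value of $\widehat\theta_1$ when $y_1=t$. On $\mathcal E$, write
$$H(u,t):=G(t)\psi\{u-wG(t)\}=\theta\psi(u-w\theta)+\lambda\psi(u)\psi(t)+R_1+R_2,$$
where
$$R_1=\theta\{\psi(u-wG)-\psi(u-w\theta)\}+(G-\theta)\{\psi(u-wG)-\psi(u)\},$$
$$R_2=\{G-\theta-\lambda\psi(t)\}\psi(u).$$

Since $\int|\psi(u-x)-\psi(u-x')|\,du=2|x-x'|$, we have $\sup_t\int|R_1|\,du\le C\zeta\ell/r$. For Huber's loss, (S1) gives $|R_2|\le C\zeta\ell/r$. For the absolute loss, $R_2$ vanishes when $|t|>\zeta$ and $|R_2|\le2\lambda$, so $\sup_u\int|R_2|\,dt\le C\zeta\ell/r$.

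For $W=W[\nu]$, we have $\int\sup_u|W|\,dt\le\|\partial_uW\|_1$, and likewise with $u$ and $t$ exchanged. Thus $Y(\nu):=1_{\mathcal E}\iint H\,W[\nu]$ satisfies
$$Y(\nu)=1_{\mathcal E}\Big\{\theta\int\Psi(x-w\theta)\,\nu(dx)+\lambda\int\Psi^2d\nu\Big\}+O\big(\ell^2r^{-3/2}\|W[\nu]\|_*\big).$$

Put $\Psi_\Pi=\Psi*\Pi$, which is odd and Lipschitz, and $\mathcal I=\int q\Psi^2$. By Lemma S3(a) and (b), uniformly in $w$,
$$Y(\Pi)=1_{\mathcal E}\Big\{-\theta\Psi_\Pi(w\theta)+\lambda\omega\int p\Psi^2\Big\}+O(\ell^2r^{-3/2}), \tag{S6}$$
$$Y(q)=1_{\mathcal E}\lambda\mathcal I+O(\zeta n^{-1/2})+O(n^{o(1)}\tau r^{-3/2}). \tag{S7}$$

Under $\mathrm P_\pm$, the pair $(\tilde y_1,y_1)$ has density $W[\Pi_\pm]$ and is independent of $y_2,\dots,y_r$. Exchangeability within the group gives
$$m_\pm(w)=-n\,\mathrm E_\pm\{Y(\Pi)\pm\omega Y(q)\}+O(n^{-\infty}). \tag{S8}$$

We also have
$$c_0/r\le\mathrm E_\pm(1_{\mathcal E}\lambda)\le C\ell/r . \tag{S9}$$
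Lemma S1 gives this except for the lower bound under the absolute loss. In that case, $2\lambda$ is a spacing of $r-1$ independent variables with a common density at most $\|f\|_\infty$. The corresponding uniform spacing exceeds $1/r$ with probability $(1-1/r)^{r-1}\ge e^{-1}$, which proves the bound.

*Step 4: separation of the two slopes.* By (S6), $|Y(\Pi)|\le C\ell^2/r$, and $Y(\Pi)$ depends on $r-1$ responses. So (S4) gives
$$n\,|\mathrm E_+Y(\Pi)-\mathrm E_-Y(\Pi)|\le C\ell^2k^{1/2}.$$
Together with (S7) and (S8), this yields
$$m_+(w)-m_-(w)=-n\omega\mathcal I\,(\mathrm E_++\mathrm E_-)(1_{\mathcal E}\lambda)+O(\ell^2k^{1/2})+O(n^{o(1)}k\tau r^{-1/2}).$$
The leading term is free of $w$. Denote its absolute value by $4\Delta$. From (S9), Lemma S3(b) and (c), and $|\mathcal I|\le\|W[q]\|_1$,
$$\Delta=kn^{-\beta/2+o(1)} .$$
The first remainder is $o(\Delta)$ because $\gamma>\beta$. The second is $o(\Delta)$ because $\gamma<1$.

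*Step 5: an interior crossing point.* Let $\bar m=(m_++m_-)/2$ and $\bar{\mathrm E}=(\mathrm E_++\mathrm E_-)/2$. By (S6)–(S8),
$$\bar m(w)=n\,\bar{\mathrm E}\Big[1_{\mathcal E}\Big\{\theta\Psi_\Pi(w\theta)-\lambda\omega\int p\Psi^2\Big\}\Big]+O(kn^{-c_0}).$$
Since $\int p\Psi^2\to1$ and $1/\omega\preceq1$, (S9) gives $\bar m(0)\le-c_0\omega k$.

For $|x|\le1$, we have $x\Psi_\Pi(x)\ge x\Psi(x)/2\ge c_0x^2$. Lemma S1 gives $\bar{\mathrm E}(1_{\mathcal E}\theta^2)\ge c_0/r$. As $\omega\ell\to0$, it follows that $\bar m(1)\ge c_0k$. By the Lipschitz property, $\bar m$ has a nonrandom zero $w_0$ with
$$\min(w_0,1-w_0)\ge c_0\omega/\ell^2 .$$

*Step 6: testing.* Exchanging the labels if necessary, Steps 4 and 5 give $m_\pm(w_0)=\pm2\Delta\{1+o(1)\}$. By (S5), with $\mathrm P_\pm$-probability tending to one,
$$\pm L'(w_0)\ge\Delta,\qquad 0\le L''\le\Lambda .$$
Put $x=\Delta/\Lambda=n^{-\beta/2+o(1)}$. For large $n$, $w_0\pm x\in[0,1]$.

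On the event for the plus sign, $L'>0$ on $(w_0-x,1]$ and $L(w_0)-L(w_0-x)\ge\Delta^2/(2\Lambda)$. Every $\overline w\ge w_0$ therefore satisfies
$$|\overline w-w^*|\ge x,\qquad\operatorname{Reg}(\overline w)\ge\Delta^2/(2\Lambda)=kn^{-\beta+o(1)} . \tag{S10}$$
On the event for the minus sign, (S10) holds in the same way for every $\overline w<w_0$.

By (S4), any weighting scheme has
$$\mathrm P_+(\overline w\ge w_0)+\mathrm P_-(\overline w<w_0)\ge1-C\omega^{1/2}.$$
So (S10) has probability at least $1/2-o(1)$ under one of the priors, uniformly over schemes. That prior gives mass $1-o(1)$ to $\mathcal U(B)$. Hence the same bound holds at some $\boldsymbol\mu\in\mathcal U(B)$. ∎

### S4 Proof of Theorem 2

*Step 1: the kernel.* Here $T=(\frac12\log N)^{1/\alpha}$. We claim that
$$\|K\|_1\preceq N^{(1-\beta)/2},\qquad\iint\big|\mathrm EK(u-\varepsilon_1,t-\varepsilon_1)-f(u)f(t)\big|\,du\,dt\preceq N^{-\beta/2}. \tag{S11}$$
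Split $\chi_T/\varphi$ into $\chi_1/\varphi$ and $(\chi_T-\chi_1)/\varphi$. The first part is Lipschitz with compact support. By (S2), it is the Fourier transform of a fixed integrable function $\nu$, and it contributes $\|W[\nu]\|_1\le C$. The second part is smooth and supported on $1\le|s|\le T+1$. By Lemma S2, it contributes at most $CT^Ce^{(1-\beta)(T+1)^\alpha}\preceq N^{(1-\beta)/2}$. The second claim is Lemma S2 with $F=1-\chi_T$.

*Step 2: the smoothed loss.* For $j\ge1$, we have $\|\bar\rho^{(j)}\|_\infty\le C_j\ell^{j-1}$. By (S2), $\|b*f-f\|_1=O(n^{-\infty})$. Put
$$\bar L(\boldsymbol w)=\sum_ih_i\widetilde{\mathrm E}\big[\bar\rho\{\tilde y_i-\boldsymbol w^\top\boldsymbol g_i(y_i)\}-\bar\rho(\tilde y_i)\big].$$
W.o.p. no observed fitted value is clipped, and then $\sup_{\mathcal W}\|\nabla L-\nabla\bar L\|=O(n^{-\infty})$.

*Step 3: the gradient error.* Fix $\boldsymbol a\in\mathbb R^M$ and $\boldsymbol w\in[0,1]^M$. Let $\partial$ be any partial derivative in $\boldsymbol w$ of order between $0$ and $M$, and put
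$$\Phi(u,\boldsymbol z)=\partial\big\{-(\boldsymbol a^\top\boldsymbol z)\,\bar\rho'(u-\boldsymbol w^\top\boldsymbol z)\big\}.$$
For $\boldsymbol z\in[-\log n,\log n]^M$, we have $|\Phi|\preceq|\boldsymbol a^\top\boldsymbol z|$. The first and second derivatives of $\Phi$ in $\boldsymbol z$ have norms $\preceq\|\boldsymbol a\|$.

Let $Q_i(u,t)=\Phi\{u,\boldsymbol g_i(t)\}-\Phi\{u,\boldsymbol g_i(0)\}$, a function that does not depend on $y_i$. Then
$$\partial\,\boldsymbol a^\top\nabla(\widehat C-\bar L)=\sum_ih_i(A_i+D_i),$$
where
$$A_i=\Phi\{y_i,\boldsymbol g_i(0)\}-\widetilde{\mathrm E}\Phi\{\tilde y_i,\boldsymbol g_i(0)\},$$
$$D_i=\iint K(u-y_i,t-y_i)Q_i(u,t)\,du\,dt-\widetilde{\mathrm E}Q_i(\tilde y_i,y_i).$$
Because of the clipping, all these quantities are bounded by $\|\boldsymbol a\|$ times a power of $n$. The exceptional events in Assumption S1 are therefore negligible in the expectations below.

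We have $\mathrm E_iA_i=0$. Lemma S4 and Assumption S1 give
$$\mathrm E\Big(\sum_ih_iA_i\Big)^2\preceq\sum_i\mathrm E\{\boldsymbol a^\top\boldsymbol g_i(0)\}^2+k\|\boldsymbol a\|^2\preceq\boldsymbol a^\top\Sigma\boldsymbol a .$$

Next, write $Q_i=\int_0^1\boldsymbol\delta_i(t)^\top\nabla_{\boldsymbol z}\Phi\{u,\boldsymbol g_i(0)+x\boldsymbol\delta_i(t)\}\,dx$. This shows that
$$\|Q_i\|_\infty\preceq\|\boldsymbol a\|\sup_t\|\boldsymbol\delta_i\|,$$
$$\|Q_i-Q_i^j\|_\infty\preceq\|\boldsymbol a\|\Big\{\sup_t\|\boldsymbol\delta_i-\boldsymbol\delta_i^j\|+\|\boldsymbol g_i(0)-\boldsymbol g_i^j(0)\|\sup_t\|\boldsymbol\delta_i\|\Big\}.$$
The variable $D_i$ is linear in $Q_i$. By (S11),
$$|D_i|\preceq N^{(1-\beta)/2}\|Q_i\|_\infty,\qquad|\mathrm E_iD_i|\preceq N^{-\beta/2}\|Q_i\|_\infty .$$
Apply Lemma S4 to $h_i(D_i-\mathrm E_iD_i)$ and bound $\sum_i|\mathrm E_iD_i|$ directly. Since $k\le N\le n$,
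$$\mathrm E\Big(\sum_ih_iD_i\Big)^2\preceq\|\boldsymbol a\|^2\Big\{k^2N^{-\beta}+N^{1-\beta}\Big(\frac{k^2}n+\frac{k^2}N+\frac{k^3}{n^2}\Big)\Big\}\preceq kN^{-\beta}\,\boldsymbol a^\top\Sigma\boldsymbol a .$$

By Sobolev's inequality, the squared supremum of a function on $[0,1]^M$ is at most $C$ times the sum of the squared $L^2$ norms of its derivatives of order at most $M$. Hence
$$\mathrm E\sup_{\mathcal W}|\boldsymbol a^\top\nabla(\widehat C-\bar L)|^2\preceq(1+kN^{-\beta})\,\boldsymbol a^\top\Sigma\boldsymbol a . \tag{S12}$$

*Step 4: localization.* Write $\|\boldsymbol a\|_\Sigma^2=\boldsymbol a^\top\Sigma\boldsymbol a$. Choose a $\Sigma$-orthonormal basis $\boldsymbol a_1,\dots,\boldsymbol a_{M-1}$ of the vectors whose coordinates sum to zero, and put
$$\Xi^2=\sum_l\sup_{\mathcal W}|\boldsymbol a_l^\top\nabla(\widehat C-\bar L)|^2 .$$
By (S12), $\mathrm E\,\Xi^2\preceq1+kN^{-\beta}$. Since $\widehat C(\widehat{\boldsymbol w})\le\widehat C(\boldsymbol w^*)$, Step 2 gives, w.o.p.,
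$$\operatorname{Reg}(\widehat{\boldsymbol w})\le(\Xi+1)\|\widehat{\boldsymbol w}-\boldsymbol w^*\|_\Sigma .$$
Assumption S2 and the first-order condition at $\boldsymbol w^*$ give, w.o.p.,
$$k\|\widehat{\boldsymbol w}-\boldsymbol w^*\|^2\le\|\widehat{\boldsymbol w}-\boldsymbol w^*\|_\Sigma^2\preceq\operatorname{Reg}(\widehat{\boldsymbol w}).$$
Thus $\operatorname{Reg}(\widehat{\boldsymbol w})\preceq(\Xi+1)^2$ w.o.p. Markov's inequality proves both claims. ∎

### S5 Proof of Theorem 3

*Assumption S1.* Apply Lemma S1(b) to each group and to the whole sample, with a union bound over the sets $J$. Let $r'\in\{r,n\}$ be the size of the set concerned, so that $1/r'\le k/n$.

W.o.p. the estimates are bounded by a constant under all substitutions of one or two responses, so they are not clipped. Such a substitution changes an estimate by $O(\ell/r')$, and responses outside the set have no effect. Hence $\sup_t\|\boldsymbol\delta_i(t)\|$ and both sums in Assumption S1 are $\preceq k/n$. This proves the assumption with $N=k$.

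For Huber's loss, take $J=\{i,j\}$ in (S1). Its main term is additive in $t_i$ and $t_j$, so it cancels in $\boldsymbol\delta_i-\boldsymbol\delta_i^j$. The corresponding coordinate is therefore $O(\ell/r'^2)$. The third sum is then $\preceq r^{-3}\le k^2/n^2$, which proves the assumption with $N=n$.

*Assumption S2.* It suffices to take $\boldsymbol a=(-1,1)^\top$. Let $\boldsymbol d$ have entries $\boldsymbol a^\top\boldsymbol g_i(y_i)$. W.o.p. these equal $\widehat\theta_j-\widehat\theta_0$ for $i\in I_j$, and the fits are bounded. At least three quarters of the means in each group lie in $[-2B,2B]$. Thus, w.o.p.,
$$L''(w)=\sum_j(\widehat\theta_j-\widehat\theta_0)^2\sum_{i\in I_j}\Psi'\{\mu_i-\widehat\mu_i(w)\}\ge c_0\|\boldsymbol d\|^2\quad\text{for all }w\in[0,1].$$

By Lemma S1(b), $\boldsymbol d$ is w.o.p. within $2\ell k^{1/2}$ of a nonrandom vector. Its entries are always bounded by $2\log n$. Hence $\mathrm E\|\boldsymbol d\|^2\preceq\|\boldsymbol d\|^2+k$ w.o.p.

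By Lemma S1(a), the independent events $\{|\widehat\theta_{2l}-\widehat\theta_{2l-1}|\ge r^{-1/2}\}$, $1\le l\le k/2$, each have probability at least $c_0$. Hoeffding's inequality gives, w.o.p.,
$$\|\boldsymbol d\|^2\ge\frac r2\sum_{l\le k/2}(\widehat\theta_{2l}-\widehat\theta_{2l-1})^2\ge c_0k .$$
Therefore $\boldsymbol a^\top\Sigma\boldsymbol a=2k+\mathrm E\|\boldsymbol d\|^2\preceq L''(w)$ w.o.p., as required.

*The exponents.* Theorem 2 with $N=n$ and $N=k$ gives the two upper bounds. Theorem 1 gives the lower bound when $\gamma>\beta$, and $e(\alpha,\gamma)\ge0$ by definition. ∎
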